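# Adversarial Linear Contextual Bandits in Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits in which the losses are adversarial and the action sets, each with at most $K$ vectors in $\mathbb R^d$, are drawn i.i.d. from an unknown distribution. Existing algorithms with $\sqrt T$ regret either call a context simulator or store past action sets, and they work with $d\times d$ covariance matrices or pay for their smallest eigenvalue. We show that none of this is necessary. Our algorithm keeps $O(d\log^2(KT/\delta))$ bits between rounds and runs in $\widetilde O(Kd)$ time per round. With probability $1-\delta$, its regret against any adaptive adversary is $\widetilde O(d^{3/2}\sqrt T)$. The memory is optimal up to logarithmic factors, since every learner with at most $d/2$ bits has regret linear in $T$. The analysis never requires an unbiased loss estimate: the bias may be as large as the standard deviation.

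## 1 INTRODUCTION

Linear models are used in contextual bandits because $d$ numbers describe a policy for every context. Learning such a policy usually takes far more space than storing it. When the losses are stochastic, this has motivated algorithms based on matrix sketches (Kuzborskij et al., 2019) and on gradient updates (Ding et al., 2021). Their guarantees depend on the spectrum of the context covariance.

Neu and Olkhovskaya (2020) introduced the variant with adversarial losses and i.i.d. contexts. Their $\sqrt T$ bound needs a simulator of the context distribution and a lower bound on the smallest eigenvalue of its covariance. Dai et al. (2023) obtained this rate without the eigenvalue condition, and Liu et al. (2023) also removed the simulator. Without a simulator, the best published regret of a polynomial-time algorithm that we know of is $\widetilde O(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$ (van Erven et al., 2025). Both simulator-free algorithms replace the simulator by a record of past action sets, so their memory grows with $T$.

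This leaves a basic question open: *can a learner whose memory is about the size of one policy achieve $\sqrt T$ regret against adversarial losses?* We show that it can.

**Table 1.** Algorithms with $\sqrt T$ regret for adversarial losses and no eigenvalue assumption. Factors polylogarithmic in $d$, $K$ and $T$ are omitted. See Remark 1 for the normalization.

| reference | regret | simulator | kept between rounds |
|---|---|---|---|
| Dai et al. (2023) | $\sqrt{dT}$, in expectation | needed | $d\times d$ matrices |
| Liu et al. (2023), efficient version | $d^2\sqrt T$, in expectation | not needed | past action sets |
| van Erven et al. (2025) | $d^{3/2}\sqrt T$, in expectation | not needed | past action sets |
| **Theorem 1** | $d^{3/2}\sqrt T$, with high probability | not needed | $d$ bits |

**Contributions.** We give an algorithm with $\widetilde O(d)$ bits of memory and regret $\widetilde O(d^{3/2}\sqrt T)$ for every context distribution (Theorem 1). Up to logarithmic factors, its time per round is the time needed to read the action set. To our knowledge, it is the first simulator-free algorithm for this problem with $\sqrt T$ regret and subquadratic memory. We also show that $\Omega(d)$ bits are necessary (Proposition 1). The dependence of the regret on $d$ is not optimal: it is a factor $d$ above the minimax rate $\sqrt{dT}$.

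**Techniques.** In linear memory, the natural way to apply an inverse covariance matrix is a gradient recursion such as Matrix Geometric Resampling (MGR; Neu and Olkhovskaya, 2020). With $m$ contexts, it leaves a bias of order $m^{-1/2}$ per round. The policy of a standard adversarial algorithm, and hence its covariance, can change within $\sqrt T$ rounds. The usual analysis therefore accumulates a bias of order $T^{3/4}$.

We avoid this loss with two arguments. The first is a recursive form of mirror descent whose regret depends only on the *squared* errors of the estimates on dyadic intervals. Bias then costs no more than variance (Lemma 1).

The second lets us freeze the exploration policy. We replace it only when it has fallen far behind, an event we call an *alarm*. There may be many alarms, and each one adds estimation error. However, $\widetilde O(d)$ alarms can occur only if the learner has outperformed every fixed policy by enough to pay for all of them (Lemma 5).

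**Related work.** The ghost-sample analysis and MGR are due to Neu and Olkhovskaya (2020). Our estimator is averaged constant-step gradient descent, studied for a fixed parameter by Bach and Moulines (2013). Schneider and Zimmert (2023) freeze the observation distribution over epochs in sleeping bandits, where the covariance is diagonal. We identify a policy with its mean action, as do Hanna et al. (2023) and van Erven et al. (2025).

Inverse gap weighting goes back to Abe and Long (1999), and Zhu et al. (2022) combine it with experimental design. We compute designs with the multiplicative algorithm of Silvey et al. (1978), using the sketching and telescoping argument of Cohen et al. (2019). Our sketches are obtained by fitting noise from a random initial point, in the spirit of Osband et al. (2018).

The weighted entropy is taken from Bubeck et al. (2017). Learning on several time scales at once appears in Kapralov and Panigrahy (2011) and Daniely et al. (2015). Auer and Chiang (2016) use negative regret to pay for tests, and our count of alarms is an eluder argument (Russo and Van Roy, 2013).

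## 2 PROBLEM STATEMENT

A *context* is a nonempty set $\mathcal A\subset\mathbb R^d$ of at most $K$ actions. Let $\mathcal D$ be a distribution over contexts that is unknown to the learner. In each round $t=1,\dots,T$:

- The adversary chooses $\theta_t\in\mathbb R^d$, possibly depending on the entire past.
- A context $\mathcal A_t\sim\mathcal D$ is drawn independently of the past and of $\theta_t$.
- The learner sees $\mathcal A_t$ and chooses $x_t\in\mathcal A_t$.
- The learner observes a loss $\ell_t$ whose mean, conditional on everything so far, is $\langle x_t,\theta_t\rangle$.

**Assumptions.** All actions satisfy $\|x\|\le1$, where $\|\cdot\|$ is the Euclidean norm. Also $\|\theta_t\|\le 1$ and $|\ell_t|\le1$. We take $K,T\ge2$ and $d\le T$, since for $d>T$ our regret bound is trivial.

**Regret.** A policy $\pi$ maps each context measurably to a distribution on it. Its mean action is $\mu(\pi)=\mathbb E_{\mathcal A\sim\mathcal D}\,\mathbb E_{x\sim\pi(\cdot|\mathcal A)}[x]$, and $\mathcal M$ is the set of all mean actions. The regret is

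$$R_T=\sum_{t=1}^T\langle x_t,\theta_t\rangle-\min_{\mu\in\mathcal M}\sum_{t=1}^T\langle\mu,\theta_t\rangle .$$

The minimum is attained by the greedy policy for $\sum_t\theta_t$. The expectation of $R_T$ is at least the usual expected regret against any fixed policy.

**Memory.** The memory of a learner is the number of bits that it carries from one round to the next. Within a round, it may read $\mathcal A_t$, draw fresh randomness, and use unit-cost real arithmetic. Our algorithm needs $O(K+d)$ temporary registers for this.

**Additional notation.** We write $\mathbb E_{\mathcal A}$ for the expectation over a *ghost sample* $\mathcal A\sim\mathcal D$ that is independent of the game, with all other quantities held fixed. For a matrix $\Lambda\succeq0$, let $\|v\|_\Lambda^2=v^\top\Lambda v$. For a real random variable $X$, let $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The identity matrix is $\mathbf I$. For an interval $I$ of rounds, $\Delta_I=\sum_{t\in I}\theta_t$.

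## 3 MIRROR DESCENT WITH BIASED ESTIMATES

Fix a finite set $\mathcal A$ and weights $h:\mathcal A\to(0,\infty)$. For distributions $p,q$ on $\mathcal A$ and a function $e:\mathcal A\to\mathbb R$, define

$$B(q,p)=\sum_x h(x)\Big(q(x)\ln\frac{q(x)}{p(x)}-q(x)+p(x)\Big),\qquad [e]_h=\max_x\frac{e(x)^2}{h(x)} .$$

Consider $2^j$ rounds with loss functions $f_t:\mathcal A\to\mathbb R$. A *block* is a dyadic subinterval of these rounds. When a block $I$ ends, we receive an arbitrary estimate $\widehat f_I$ of $f_I=\sum_{t\in I}f_t$.

The procedure $\mathrm{Run}(I,p)$ is defined recursively. If $|I|=1$, it plays $p$. If $|I|=2^k>1$, with halves $I_1$ and $I_2$, it first calls $\mathrm{Run}(I_1,p)$. It then computes

$$p'=\arg\min_q\big\{\langle q,\widehat f_{I_1}\rangle+(k+1)B(q,p)\big\}\tag{1}$$

over distributions $q$, and calls $\mathrm{Run}(I_2,p')$. The estimate for a long block thus replaces the estimates for its sub-blocks, and it is used with a slightly smaller learning rate.

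**Lemma 1.** *Let $p_1,p_2,\dots$ be played by $\mathrm{Run}([1,2^j],p^\circ)$, where $p^\circ$ has full support. For every $r\le 2^j$ and every distribution $q$,*

$$\sum_{t\le r}\langle p_t-q,f_t\rangle\le (j+1)B(q,p^\circ)+\sum_{t\le r}[f_t]_h+\sum_{\text{blocks }I\subseteq[1,r]}[\widehat f_I-f_I]_h .$$

The lemma is deterministic, so the errors may be adversarial. The distribution $p_t$ is obtained from $p^\circ$ by at most $j$ steps of the form (1). These steps use only the most recently completed block of each length.

## 4 LEARNING IN NEAR-LINEAR MEMORY

**Proposed method.** Time is divided into *segments*, and consecutive segments form *phases*. Each segment has a planned length $m$, which is a power of two, a reference vector $V$, and a policy $q$ called the *design*. All three stay fixed during the segment. The vector $V$ estimates the cumulative loss vector of the phase up to the last alarm.

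Let $x^\circ\in\mathcal A$ minimize $\langle x,V\rangle$, with ties broken by a fixed rule. For a parameter $\tau$, define

$$\lambda(x)=\frac{\tau}{\tau+\langle x-x^\circ,V\rangle},\qquad \widetilde x=\sqrt{\lambda(x)}\,x,\qquad G_V(\mu)=\langle\mu,V\rangle-\min_{\mu'\in\mathcal M}\langle\mu',V\rangle .$$

The dependence of $\lambda(x)$ and $\widetilde x$ on $\mathcal A$ is left implicit. Every policy $\pi$ satisfies

$$\mathbb E_{\mathcal A}\,\mathbb E_{x\sim\pi(\cdot|\mathcal A)}[1/\lambda(x)]=1+G_V(\mu(\pi))/\tau .\tag{2}$$

In each round, the learner follows the *explorer* with probability $\alpha$ and the *exploiter* otherwise.

The explorer draws $x\sim q(\cdot|\mathcal A_t)$. With probability $\lambda(x)$ it plays $x$, and we call the round a *probe*. Otherwise it plays $x^\circ$. Since $\lambda(x)\langle x-x^\circ,V\rangle\le\tau$, the explorer's mean action $y$ satisfies

$$G_V(y)\le\tau .\tag{3}$$

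The exploiter is the procedure of Section 3, started afresh on the $m$ planned rounds of the segment. On a context $\mathcal A$, it uses

$$h(x)=\varepsilon/\lambda(x),\qquad \widehat f_I(x)=\langle x,\widehat\Delta_I\rangle,\qquad p^\circ(x)=\lambda(x)/K\quad(x\ne x^\circ),$$

with the remaining mass of $p^\circ$ on $x^\circ$. The vectors $\widehat\Delta_I$ are shared by all contexts. They define a policy $p_t$, which the learner evaluates only at $\mathcal A_t$.

**Loss estimation.** Let $a_t=x_t$ on probes and $a_t=0$ otherwise. For a block $I$ with rounds renumbered $1,\dots,b$, set $w_0=0$ and

$$w_i=w_{i-1}+\rho\,(\ell_i-\langle a_i,w_{i-1}\rangle)\,a_i,\qquad \widehat\Delta_I=\sum_{i=1}^b w_{i-1}.\tag{4}$$

Unrolling (4) shows that each $a_i\ell_i$ is multiplied by an MGR matrix built from the later rounds of the block. The rounds actually played in a segment split into completed blocks of distinct lengths. The *segment estimate* is the sum of the estimates of these blocks.

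Within a segment, the vectors $a_t$ are i.i.d. with second moment $\alpha\Sigma(q)$, where $\Sigma(q)=\mathbb E_{\mathcal A}\mathbb E_{x\sim q(\cdot|\mathcal A)}[\widetilde x\widetilde x^\top]$. We measure estimation errors and the quality of a design by

$$|e|_V^2=\mathbb E_{\mathcal A}\max_{x\in\mathcal A}\langle\widetilde x,e\rangle^2,\qquad \kappa(q,m)=\mathbb E_{\mathcal A}\max_{x\in\mathcal A}\|\widetilde x\|^2_{(\Sigma(q)+\mathbf I/m)^{-1}} .$$

Note that $|\cdot|_V$ is a seminorm.

**Exploration design.** The procedure $\mathrm{Design}(m)$ reads at most $m/2$ contexts and no losses. It depends on a logarithmic parameter $L$. If $m<2L$, it returns the uniform policy. Otherwise it sets $k=\lfloor m/(2L)\rfloor$, lets $q_1$ be uniform, and does the following for $j=1,\dots,L$.

1. Draw $u_0\sim\mathcal N(0,\mathbf I)$.
2. On each of the next $k$ contexts, draw an action $x_i$ from $q_j$ without playing it, draw $\zeta_i\sim\mathcal N(0,1)$, and set $u_i=u_{i-1}+(\zeta_i-\langle\widetilde x_i,u_{i-1}\rangle)\widetilde x_i$.
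3. Store $z_j=\frac1{k+1}\sum_{i=0}^k u_i$.
4. Define $b_j(x)=\langle\widetilde x,z_j\rangle^2+1/k$ and $q_{j+1}(x|\mathcal A)\propto q_j(x|\mathcal A)\,b_j(x)$.

It returns $q=\frac1L\sum_{j\le L}q_j$, represented by $z_1,\dots,z_L$.

**Parameters.** Let $C_0$ be the constant of Lemma 6, and let $C_1$ be a sufficiently large absolute constant. Set

$$L=\lceil\log_2(8KT^2/\delta)\rceil,\qquad N=\lfloor6(d+1)\log_2T\rfloor+1 .$$

Let $J\ge0$ be the smallest integer with $n:=2^J\ge T/N$, and set

$$S=N(J+2),\qquad \alpha=\frac1{32S},\qquad \rho=\frac{1}{(6C_0L)^2},\qquad \sigma^2=\frac{C_1L^5d}{\alpha},$$

$$\varepsilon=\sigma\sqrt n,\qquad \xi=2L^2\varepsilon,\qquad \tau=8S\xi .$$

These choices give $n\le T$, $J+2\le L$ and $N\le6dL$.

> **Algorithm 1**
>
> Set $V=W=0$ and $m=1$, and let $q$ be uniform. Repeat the following until round $T$.
>
> 1. Start a segment with $Z=0$ and $m^+=\min\{2m,n\}$. For at most $m$ rounds:
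>    - Observe $\mathcal A_t$ and draw $E_t\sim\mathrm{Bernoulli}(\alpha)$.
>    - Follow the explorer if $E_t=1$ and the exploiter otherwise. Observe $\ell_t$.
>    - Update (4) for the current block of each length, and pass $\mathcal A_t$ to $\mathrm{Design}(m^+)$.
>    - Add $\big(\frac{E_t}{\alpha}-\frac{1-E_t}{1-\alpha}\big)\ell_t$ to $Z$. If $Z\ge8\tau$, raise an *alarm* and end the segment.
> 2. Add the segment estimate to $W$.
> 3. If there was no alarm, set $m=m^+$ and let $q$ be the output of Design.
> 4. If there was an alarm, set $V=W$ and $m=1$, and let $q$ be uniform. If it was the $N$-th alarm of the phase, also set $V=W=0$ and start a new phase.

**Theoretical results.**

**Theorem 1.** *Let $\delta\in(0,1)$. For every context distribution and every adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R_T\le\tau=O\big(d^{3/2}\sqrt T\,L^8\big).$$

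*It can be implemented with $O(dL^2)$ bits of memory and $O(KL(d+L))$ operations per round.*

**Proposition 1.** *For every learner with at most $d/2$ bits of memory, there is an instance with $K=2$, a constant loss vector and noiseless feedback on which $\mathbb E[R_T]\ge T/(5\sqrt d)$.*

**Remark 1.** If $\|\theta_t\|\le \Theta$ for a known $\Theta\ge1$, dividing the observed losses by $\Theta$ gives Theorem 1 with an extra factor $\Theta$. The setting of van Erven et al. (2025) allows $\Theta=\sqrt d$, for which our bound is $\widetilde O(d^2\sqrt T)$. Their algorithm also handles exponentially large action sets through an optimization oracle, whereas ours enumerates the actions.

**Regret analysis.** The following lemmas are proved in Appendix C. The first two control the design and the block estimates. Their probabilities are conditional on the history at the start of the call or block.

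**Lemma 2.** *The probability that a call to $\mathrm{Design}(m)$ is completed and returns $q$ with $\kappa(q,m)>3\cdot10^4Ld$ is at most $2KT\,2^{-L}$.*

**Lemma 3.** *Let $I$ be a block of a segment with design $q$ and planned length $m$. The probability that $I$ is completed and*

$$|\widehat\Delta_I-\Delta_I|_V^2>(48C_0L^2)^2\,|I|\,\kappa(q,m)/\alpha$$

*is at most $2^{-L}$.*

For a segment, let $\Delta$ be the sum of $\theta_t$ over its played rounds and $\widehat\Delta$ the segment estimate. Let $P=\sum_t\langle\mu(p_t),\theta_t\rangle$ be the exploiter's mean loss over the same rounds. Put $\beta=\xi/\tau=1/(8S)$.

**Lemma 4 (One segment).** *With probability at least $1-\delta/2$, every segment satisfies the following for all $\mu\in\mathcal M$:*

*(a)* $P\le\langle\mu,\Delta\rangle+\xi+\beta G_V(\mu)$;

*(b)* $|\langle\mu,\widehat\Delta-\Delta\rangle|\le\xi+\beta G_V(\mu)$;

*(c)* $\langle y,\Delta\rangle-P\le8\tau+\xi$, *and if the segment ends with an alarm, then* $\langle y,\Delta\rangle-P\ge8\tau-\xi$.

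The learner's mean action in round $t$ is $\mu_t=(1-\alpha)\mu(p_t)+\alpha y$. Summing Lemma 4 over all segments would be too costly, because their number can grow polynomially in $T$. The next lemma shows that only the last phase contributes to the regret.

**Lemma 5 (One phase).** *On the event of Lemma 4, every phase satisfies*

$$\sum_{t\in\text{phase}}\langle\mu_t-\mu^*,\theta_t\rangle\le\tfrac34\tau\qquad\text{for all }\mu^*\in\mathcal M .$$

*If the phase contains $N$ alarms, the sum is negative.*

**Proof of Theorem 1.** Every phase but the last contains $N$ alarms. On the event of Lemma 4, Lemma 5 therefore gives $\sum_{t\le T}\langle\mu_t-\mu^*,\theta_t\rangle\le\frac34\tau$ simultaneously for all $\mu^*\in\mathcal M$.

By the Azuma–Hoeffding inequality, $\sum_t\langle x_t-\mu_t,\theta_t\rangle\le\sqrt{2TL}$ except with probability $e^{-L}\le\delta/4$. Since $S\sqrt n\ge\sqrt T$, we have $\sqrt{2TL}\le\tau/4$. Hence $R_T\le\tau$.

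Finally, $S\le6dL^2$ and $Sn\le L\max\{N,2T\}\le6L^2T$, so

$$\tau=O\big(SL^{9/2}\sqrt{dSn}\big)=O\big(d^{3/2}\sqrt T\,L^8\big).$$

The bounds on memory and time are proved in Appendix D. ∎

## 5 Conclusions

For linear contextual bandits with i.i.d. contexts and adversarial losses, $\widetilde\Theta(d)$ bits of memory are necessary and sufficient for $\mathrm{poly}(d)\sqrt T$ regret, up to logarithmic factors. Neither a simulator nor an eigenvalue condition is needed.

We do not know whether $\widetilde O(\sqrt{dT})$ regret is possible in this memory. Our analysis loses $\sqrt d$ from the number of segments in a phase and another $\sqrt d$ from the exploration rate. It would also be interesting to extend the result to adversarial linear MDPs, for which Liu et al. (2026) give an efficient rate-optimal algorithm. There, samples for computing a design can no longer be observed for free.

---

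# Supplementary Materials

## A LOWER BOUND

**Proof of Proposition 1.** Let $\mathcal A_t=\{e_j,-e_j\}$ with $j$ uniform on $\{1,\dots,d\}$. Let $\theta_t=\omega/\sqrt d$ for all $t$, with $\omega$ uniform on $\{\pm1\}^d$.

Fix a round, and let $U$ be the memory at its start. With entropy measured in bits,

$$\sum_jH(\omega_j\mid U)\ge H(\omega\mid U)\ge d/2 .$$

Let $\eta_j$ be the probability of choosing the worse action on context $j$. The choice depends only on $U$, $j$, the round number and fresh randomness. Fano's inequality gives $H(\omega_j\mid U)\le H_2(\eta_j)$, where $H_2$ is the binary entropy.

By concavity, $H_2(\frac1d\sum_j\eta_j)\ge\frac12>H_2(0.1)$. The learner thus errs with probability at least $0.1$ in every round. Each error costs $2/\sqrt d$, so the regret averaged over $\omega$ is at least $T/(5\sqrt d)$. Some $\omega$ attains this average. ∎

## B USEFUL LEMMAS

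**Lemma 6 (Rosenthal's inequality; Hitczenko, 1990).** *There is an absolute constant $C_0\ge1$ such that, for every $p\ge2$ and every real martingale difference sequence $(X_i)$,*

$$\Big\|\sum_iX_i\Big\|_{L^p}\le C_0\,p\,\Big(\Big\|\sum_i\mathbb E_{i-1}X_i^2\Big\|_{L^{p/2}}^{1/2}+\Big(\sum_i\mathbb E|X_i|^p\Big)^{1/p}\Big).$$

**Lemma 7.** *For distributions $p,q$ with $p$ of full support, and any $e$, we have $\langle p-q,e\rangle\le B(q,p)+[e]_h$.*

*Proof.* The inequality $\ln u\ge2(1-u^{-1/2})$ gives $B(q,p)\ge\sum_xh(\sqrt p-\sqrt q)^2$. At each $x$,

$$(p-q)e\le h(\sqrt p-\sqrt q)^2+(\sqrt p+\sqrt q)^2\frac{e^2}{4h}.$$

Sum over $x$ and use $\sum_x(\sqrt p+\sqrt q)^2\le4$. ∎

**Lemma 8 (Sketch).** *Let $a_1,\dots,a_k$ be i.i.d. in the unit ball with second moment $\Sigma$, and put $\Lambda=\mathbf I+k\Sigma$. Let $u_0\sim\mathcal N(0,\mathbf I)$ and $\zeta_i\sim\mathcal N(0,1)$ be independent of each other and of the $a_i$. Define $u_i=u_{i-1}+(\zeta_i-\langle a_i,u_{i-1}\rangle)a_i$ and $z=\frac1{k+1}\sum_{i=0}^ku_i$. Then*

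*(i)* $\mathbb E[zz^\top]\preceq6\Lambda^{-1}$;

*(ii)* $\mathbb E\big[(\|v\|^2_{\Lambda^{-1}}/\langle v,z\rangle^2)^{1/4}\big]\le2$ *for every fixed $v\neq0$.*

*Proof.* (i) If $\mathbb E[u_{i-1}u_{i-1}^\top]\preceq\mathbf I$, then

$$\mathbb E[u_iu_i^\top]\preceq\mathbb E[(\mathbf I-a_ia_i^\top)^2]+\Sigma\preceq\mathbf I .$$

So this bound holds for all $i$. Write $u_i=(\mathbf I-\Sigma)u_{i-1}+D_i$, where $D_i$ is $(\zeta_i-\langle a_i,u_{i-1}\rangle)a_i$ minus its conditional mean. Since $a_i$ is independent of $u_{i-1}$, we get $\mathbb E[D_iD_i^\top]\preceq2\Sigma$.

With $Q_r=\sum_{s<r}(\mathbf I-\Sigma)^s$, we have

$$(k+1)z=Q_{k+1}u_0+\sum_{i=1}^kQ_{k+1-i}D_i ,$$

and the terms are uncorrelated. On an eigenspace of $k\Sigma$ with eigenvalue $s$, each $Q_r/(k+1)$ is at most $\min\{1,1/s\}$. The claim follows from $(1+2s)\min\{1,s^{-2}\}\le6/(1+s)$.

(ii) Given $a_1,\dots,a_k$, we can write $\langle v,z\rangle=\langle c_0,u_0\rangle+\sum_ic_i\zeta_i$. This is Gaussian with variance $s^2=\|c_0\|^2+\sum_ic_i^2$.

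Let $v'=\Lambda^{-1}v$. Substituting $u_0=v'$ and $\zeta_i=\langle a_i,v'\rangle$ in the recursion makes every iterate equal to $v'$. Hence

$$\|v\|^2_{\Lambda^{-1}}=\langle c_0,v'\rangle+\sum_ic_i\langle a_i,v'\rangle\le s\Big(\|v'\|^2+\sum_i\langle a_i,v'\rangle^2\Big)^{1/2}.$$

The expression in parentheses has mean $\|v\|^2_{\Lambda^{-1}}$, so $\mathbb E[\|v\|^2_{\Lambda^{-1}}/s^2]\le1$. A standard normal $\zeta$ has $\mathbb E|\zeta|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$. Jensen's inequality completes the proof. ∎

**Lemma 9 (Moving target).** *Consider the recursion (4) for $b\le T$ steps, adapted to a filtration $(\mathcal F_i)$. Suppose that:*

- *$\theta_i$ is $\mathcal F_{i-1}$-measurable, with $\|\theta_i\|\le1$;*
- *$a_i$ is independent of $\mathcal F_{i-1}$ and has a fixed law on the unit ball with second moment $\Sigma$;*
- *$|\ell_i|\le1$ and $\mathbb E_{i-1}[\ell_ia_i]=\Sigma\theta_i$.*

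*Then, for every fixed $x$,*

$$\big\|\langle x,\widehat\Delta_I-\Delta_I\rangle\big\|_{L^L}\le12C_0L^2\sqrt b\;\|x\|_{(\Sigma+\mathbf I/(\rho b))^{-1}} .$$

*Proof.* Let $A=\mathbf I-\rho\Sigma$ and $r_i=\ell_i-\langle a_i,w_{i-1}\rangle$. With $D_i=r_ia_i-\mathbb E_{i-1}[r_ia_i]$,

$$w_i=\sum_{j\le i}A^{i-j}\rho(\Sigma\theta_j+D_j).\tag{5}$$

Let $M=\sup_{i\le b,\|u\|\le1}\big\|1+|\langle u,w_i\rangle|\big\|_{L^L}$. It is finite because $\|w_i\|\le\rho i$.

*Step 1: a martingale bound.* Suppose that deterministic vectors $v_j$ satisfy $\sum_j\|v_j\|_\Sigma^2\le s^2$ and $\|v_j\|\le s$. We claim that

$$\Big\|\sum_j\langle v_j,D_j\rangle\Big\|_{L^L}\le3C_0LMs .\tag{6}$$

Indeed, $\mathbb E_{j-1}\langle v_j,D_j\rangle^2\le\mathbb E_a[\langle v_j,a\rangle^2(1+|\langle a,w_{j-1}\rangle|)^2]$, where $a$ is an independent copy of $a_j$. By Minkowski's integral inequality, the $L^{L/2}$ norm of this quantity is at most $M^2\|v_j\|_\Sigma^2$. Since $a_j$ is independent of $w_{j-1}$, we also have

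$$\mathbb E|\langle v_j,D_j\rangle|^L\le(2M)^L\,\mathbb E|\langle v_j,a\rangle|^L\le(2M)^Ls^{L-2}\|v_j\|_\Sigma^2 .$$

Lemma 6 now gives (6).

*Step 2: the iterates.* We have $\|A^k\rho\Sigma\|_{\rm op}\le1/(k+1)$. The terms of (5) that involve the $\theta_j$ therefore have total norm at most $1+\ln b$.

For $\|u\|\le 1$, the vectors $v_j=\rho A^{i-j}u$ satisfy the conditions of Step 1 with $s=\sqrt\rho$. Hence

$$M\le2+\ln b+3C_0L\sqrt\rho\,M=2+\ln b+M/2,$$

so $M\le4+2\ln b$.

*Step 3: the sum.* Let $Q_k=\sum_{s<k}A^s$, so that $Q_k\rho\Sigma=\mathbf I-A^k$. Summing (5) gives

$$\widehat\Delta_I-\Delta_I=-\sum_{j=1}^bA^{b-j}\theta_j+\sum_{j=1}^b\rho Q_{b-j}D_j .$$

Put $\Lambda=\Sigma+\mathbf I/(\rho b)$. All these matrices commute, and $\rho Q_k\preceq2\Lambda^{-1}$ for $k\le b$. By Cauchy–Schwarz, the first sum contributes at most

$$\sum_{k<b}\|A^kx\|\le\sqrt{b\,x^\top Q_bx}\le\sqrt{2b/\rho}\,\|x\|_{\Lambda^{-1}}$$

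in direction $x$. For the second sum, apply (6) with $v_j=\rho Q_{b-j}x$ and $s=2\sqrt b\,\|x\|_{\Lambda^{-1}}$.

The total is at most $6C_0L(\sqrt2+M)\sqrt b\,\|x\|_{\Lambda^{-1}}$, and $\sqrt2+M\le6+2\ln T\le2L$. ∎

## C APPENDIX FOR THE REGRET ANALYSIS

An alarm or the end of the game may interrupt a block or a call to Design. In the proofs, we continue an interrupted procedure on fresh contexts, with the same $V$ and $q$ and with zero losses. A failure bound for the continued procedure also bounds the probability that the original one is completed and fails.

### C.1 Proof of Lemma 1

Set $f_t=0$ for $t>r$, and set $\widehat f_I=f_I$ for the blocks not contained in $[1,r]$. This does not change $p_1,\dots,p_r$.

For a block $I$, let $\mathcal E(I)$ be the sum of $[f_t]_h$ over $t\in I$ and of $[\widehat f_{I'}-f_{I'}]_h$ over blocks $I'\subsetneq I$. We show by induction on $k$ that, for $|I|=2^k$ and all $p,q$, the call $\mathrm{Run}(I,p)$ satisfies

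$$\sum_{t\in I}\langle p_t-q,f_t\rangle\le(k+1)B(q,p)+\mathcal E(I).$$

For $k=0$, this is Lemma 7. For $k\ge1$, apply the hypothesis to $I_1$ with comparator $p'$ and to $I_2$ with comparator $q$. This gives

$$\sum_{t\in I}\langle p_t-q,f_t\rangle\le\langle p'-q,f_{I_1}\rangle+kB(p',p)+kB(q,p')+\mathcal E(I_1)+\mathcal E(I_2).$$

The optimality condition of (1) and the three-point identity for Bregman divergences give

$$\langle p'-q,\widehat f_{I_1}\rangle\le(k+1)\big(B(q,p)-B(q,p')-B(p',p)\big).$$

Lemma 7 gives

$$\langle p'-q,f_{I_1}-\widehat f_{I_1}\rangle\le B(q,p')+[\widehat f_{I_1}-f_{I_1}]_h .$$

Add the three inequalities. The terms $B(q,p')$ cancel, and $B(p',p)$ has a negative coefficient. This completes the induction. ∎

### C.2 Proof of Lemma 2

If $m<2L$, then $\kappa(q,m)\le m<2L$. Assume now that $m\ge 2L$, and define

$$s_j(x)=\|\widetilde x\|^2_{(\mathbf I+k\Sigma(q_j))^{-1}}\le1,\qquad c_j(\mathcal A)=\sum_xq_j(x|\mathcal A)b_j(x).$$

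Write $\mathrm{GM}$ for the geometric mean over $j=1,\dots,L$. Since $m\le4Lk$, we have $\Sigma(q)+\mathbf I/m\succeq(\mathbf I+k\Sigma(q_j))/(4Lk)$ for every $j$. Thus

$$\kappa(q,m)\le4Lk\;\mathbb E_{\mathcal A}\max_x\mathrm{GM}\,s_j(x).\tag{7}$$

*From $s_j$ to $b_j$.* Fix $\mathcal A$ and $x\in\mathcal A$. Applying Lemma 8(ii) conditionally for each $j$ gives $\mathbb E\prod_j(s_j(x)/b_j(x))^{1/4}\le2^L$. By Markov's inequality,

$$\mathrm{GM}\,s_j(x)\le256\,\mathrm{GM}\,b_j(x)$$

except with probability $2^{-L}$.

Call a context *bad* if this fails for one of its actions. By Fubini's theorem, the bad contexts have expected $\mathcal D$-measure at most $K2^{-L}$. Their measure is thus at most $1/k$, except with probability $kK2^{-L}$.

*From $b_j$ to $c_j$.* The updates telescope:

$$\prod_j\frac{b_j(x)}{c_j(\mathcal A)}=\frac{q_{L+1}(x|\mathcal A)}{q_1(x|\mathcal A)}\le K\le2^L .$$

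So $\mathrm{GM}\,b_j(x)\le2\,\mathrm{GM}\,c_j(\mathcal A)$.

*The size of $c_j$.* We have $\mathbb E_{\mathcal A}c_j=\|z_j\|^2_{\Sigma(q_j)}+1/k$. By Lemma 8(i), its mean given the earlier iterations is at most $7d/k$. Hölder's inequality, followed by Markov's inequality for the product over $j$, gives

$$\mathbb E_{\mathcal A}\mathrm{GM}\,c_j\le\mathrm{GM}\,\mathbb E_{\mathcal A}c_j\le14d/k$$

except with probability $2^{-L}$.

Substituting these bounds in (7) gives $\kappa(q,m)\le4L(512\cdot14d+1)\le3\cdot10^4Ld$. The failure probability is at most $(kK+1)2^{-L}\le2KT2^{-L}$. ∎

### C.3 Proof of Lemma 3

Let $e=\widehat\Delta_I-\Delta_I$ and $b=|I|\le m$. Lemma 9 applies with $\Sigma=\alpha\Sigma(q)$, and

$$\Sigma+\mathbf I/(\rho b)\succeq\alpha(\Sigma(q)+\mathbf I/m).$$

By Minkowski's integral inequality,

$$\big\||e|_V^2\big\|_{L^{L/2}}\le\mathbb E_{\mathcal A}\Big(\sum_{x\in\mathcal A}\mathbb E|\langle\widetilde x,e\rangle|^L\Big)^{2/L}\le K^{2/L}(12C_0L^2)^2\,b\,\kappa(q,m)/\alpha .$$

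Here $K^{2/L}\le4$. By Markov's inequality, $|e|_V^2$ exceeds four times its $L^{L/2}$ norm with probability at most $2^{-L}$. ∎

### C.4 Proof of Lemma 4

The increment of $Z$ in round $t$ lies in $[-1/\alpha,1/\alpha]$ and has conditional mean $\langle y-\mu(p_t),\theta_t\rangle$. Fix the starting round of a segment and a number $r\le n$. By Azuma–Hoeffding, after $r$ rounds $Z$ is within $\sqrt{2nL}/\alpha$ of the sum of these means, except with probability $2e^{-L}$.

Take a union bound over:

- the at most $T^2$ such pairs of a starting round and a number $r$;
- the at most $T^2$ pairs of a starting round and a block length, using Lemma 3;
- the at most $T$ starting rounds of calls to Design, using Lemma 2.

The total failure probability is at most $(2K+3)T^22^{-L}\le\delta/2$. A segment with $m=1$ has $\kappa(q,1)\le1$. So outside the failure event, and for $C_1$ large enough,

$$|\widehat\Delta_I-\Delta_I|_V^2\le\sigma^2|I|\quad\text{for every completed block }I.\tag{8}$$

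*(a)* From (4), $\|\widehat\Delta_I\|\le|I|^2$. Hence $\|V\|\le T^2$ and $1/\lambda(x)\le3T^2$.

Fix a context and one of its actions $x$, and let $\mathbf 1_x$ be the point mass at $x$. We have $p^\circ(x)\ge\lambda(x)/K$ and $\sum_{x'}h(x')p^\circ(x')\le2\varepsilon\le2h(x)$. Therefore

$$B(\mathbf 1_x,p^\circ)\le h(x)\big(1+\ln(3KT^2)\big)\le L\varepsilon/\lambda(x).$$

Apply Lemma 1 on this context with $f_t(\cdot)=\langle\cdot,\theta_t\rangle$ and comparator $\mathbf 1_x$. Then average over the ghost sample and over $x\sim\pi(\cdot|\mathcal A)$, where $\mu(\pi)=\mu$. We have $[f_t]_h\le1/\varepsilon$ and $\mathbb E_{\mathcal A}[\widehat f_I-f_I]_h=|\widehat\Delta_I-\Delta_I|_V^2/\varepsilon$.

The blocks of each length cover at most $n$ rounds. So (2) and (8) give

$$P-\langle\mu,\Delta\rangle\le(J+1)L\varepsilon\Big(1+\frac{G_V(\mu)}\tau\Big)+\frac{n+(J+1)n\sigma^2}{\varepsilon}\le\xi\Big(1+\frac{G_V(\mu)}\tau\Big).$$

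*(b)* The segment estimate is a sum over blocks of distinct lengths, each at most $n$. By (8), $|\widehat\Delta-\Delta|_V\le4\sigma\sqrt n\le\xi$. By Cauchy–Schwarz and (2),

$$|\langle\mu,\widehat\Delta-\Delta\rangle|\le|\widehat\Delta-\Delta|_V\sqrt{1+G_V(\mu)/\tau}\le\xi+\beta G_V(\mu).$$

*(c)* At the end of any segment, $Z\le8\tau+1/\alpha$. After an alarm, $Z\ge8\tau$. Moreover, $Z$ is within $\sqrt{2nL}/\alpha$ of $\langle y,\Delta\rangle-P$.

Since $1/\alpha\le192dL^2$, taking $C_1\ge192$ gives $\varepsilon\ge\sqrt{nL}/\alpha$. Hence $\xi\ge(\sqrt{2nL}+2)/\alpha$, and both claims follow. ∎

### C.5 Proof of Lemma 5

*Step 1: a phase has at most $S$ segments.* The alarms split the phase into at most $N$ runs of segments. Apart from its last segment, each run contains at most $J$ segments shorter than $n$. The whole game contains at most $T/n\le N$ full segments of length $n$. The total is at most $N+NJ+N=S$.

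Number the segments of the phase $1,\dots,k$, and attach the index $i$ to the quantities of segment $i$. Let $i^-$ be the last segment before $i$ that ended with an alarm, with $i^-=0$ if there is none. Then $V_i=\sum_{j\le i^-}\widehat\Delta_j$.

Define affine functions on $\mathcal M$ by

$$g_i(\mu)=\langle\mu,\widehat\Delta_i\rangle-P_i+2\xi,\qquad F_i=\sum_{j\le i}g_j,\qquad F_0=0 .$$

Since $F_{i^-}$ and $\langle\cdot,V_i\rangle$ differ by a constant, Lemma 4(a) and (b) give

$$G_{V_i}=F_{i^-}-\min_{\mathcal M}F_{i^-},\qquad g_i\ge-2\beta\,G_{V_i}.\tag{9}$$

*Step 2: the functions $g_i$ hardly cancel.* We claim that, everywhere on $\mathcal M$,

$$F_i\ge0\qquad\text{and}\qquad\sum_{j\le i}|g_j|\le2F_i .\tag{10}$$

Suppose inductively that $F_{i^-}\ge0$. All segments $j$ with $i^-<j\le i$ have $j^-=i^-$, so (9) gives $g_j\ge-2\beta F_{i^-}$ for them. Thus $F_i\ge(1-2\beta S)F_{i^-}\ge0$, which proves the first claim.

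For $j\le i$, it follows that the negative part of $g_j$ is at most $2\beta F_{j^-}\le2\beta\sum_{l\le i}|g_l|$. Therefore

$$\sum_{j\le i}|g_j|\le F_i+4\beta S\sum_{j\le i}|g_j| .$$

As $4\beta S=1/2$, this proves the second claim.

*Step 3: the regret.* Let $Y=F_k(\mu^*)\ge0$. By (9) and (10), for every $i$,

$$|g_i(\mu^*)|\le2Y,\qquad G_{V_i}(\mu^*)\le F_{i^-}(\mu^*)\le2Y .\tag{11}$$

By Lemma 4(b), the exploiter's regret satisfies

$$\sum_i\big(P_i-\langle\mu^*,\Delta_i\rangle\big)\le\sum_i\big(-g_i(\mu^*)+3\xi+2\beta Y\big)\le\tfrac38\tau-\tfrac34Y .$$

By Lemma 4(c), exploration adds

$$\alpha\sum_i\big(\langle y_i,\Delta_i\rangle-P_i\big)\le\alpha S(8\tau+\xi)\le\tfrac38\tau .$$

Hence

$$\sum_{t\in\text{phase}}\langle\mu_t-\mu^*,\theta_t\rangle\le\tfrac34(\tau-Y).$$

This proves the first statement of the lemma. For the second, it remains to show that $N$ alarms force $Y>\tau$.

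*Step 4: counting alarms.* Suppose that the phase has $N$ alarms and that $Y\le\tau$. Let $i$ be a segment that ends with an alarm. By (3), (9) and (11),

$$F_{i^-}(y_i)=G_{V_i}(y_i)+\min_{\mathcal M}F_{i^-}\le\tau+2Y\le3\tau .$$

Together with (10), this gives the first inequality below. The second follows from (3), Lemma 4(b) and (c), and $\beta\tau=\xi$:

$$\sum_{j\le i^-}|g_j(y_i)|\le6\tau,\qquad g_i(y_i)\ge8\tau-\xi\ge7\tau .\tag{12}$$

In $\mathbb R^{d+1}$, let $u_j=(\widehat\Delta_j,\,g_j(\mu^*))$ and $v_i=(y_i-\mu^*,\,1)$. Then

$$g_j(y_i)=\langle u_j,v_i\rangle,\qquad \|v_i\|^2\le5,\qquad \|u_j\|^2\le T^4+4\tau^2 .$$

Let $\Lambda_i=\tau^2\mathbf I+\sum_ju_ju_j^\top$, where the sum is over the alarm segments $j<i$. All of these satisfy $j\le i^-$. By (12), $\|v_i\|^2_{\Lambda_i}\le5\tau^2+36\tau^2$. Cauchy–Schwarz then gives $\|u_i\|^2_{\Lambda_i^{-1}}\ge49/41>1$.

Each alarm thus at least doubles the determinant of this matrix. Since $N$ alarms require $N\le T$, and $\tau\ge1$, we obtain

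$$2^N\le\big(1+T(T^4+4)\big)^{d+1}\le T^{6(d+1)} .$$

This contradicts the choice of $N$. ∎

## D APPENDIX FOR MEMORY AND RUNNING TIME

**Stored quantities.** Between rounds, Algorithm 1 keeps:

- the vectors $V$ and $W$, the scalar $Z$, and a constant number of counters;
- for each of the at most $J+1$ block lengths, the iterate of (4), its running sum, and the last completed estimate;
- the $L$ sketches of the current design, and at most $L+2$ vectors for the next one.

This is $O(L)$ vectors in total.

**Rounding.** Round every stored coordinate to a multiple of $1/(dT^4)$ after each update. The linear parts of (4) and of the sketch recursion are nonexpansive, so rounding errors accumulate at most additively. Relative to exact arithmetic on the same observations, each $\widehat\Delta_I$, each $z_j$, and $Z$ change by at most $1/T$. This affects the analysis in three places.

- The seminorm $|\widehat\Delta_I-\Delta_I|_V$ grows by at most $1$, and $\|\widehat\Delta_I\|\le|I|^2$ still holds.
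- Because of its additive term $1/k$, each $b_j(x)$ changes by a factor of at most $2$. The constant in Lemma 2 grows by a factor of at most $4$.
- The error in $Z$ is covered by the spare $1/\alpha$ in the proof of Lemma 4(c).

The first two changes are absorbed by $C_1$.

The algorithm draws at most $(d+1)T$ Gaussian variables. Truncate them to $[-2L,2L]$. This changes the run with probability at most $4T^2e^{-2L^2}\le\delta/4$, which the proof of Theorem 1 leaves unused. All stored numbers are then bounded by a polynomial in $T$ and $L$. Each takes $O(L)$ bits, for a total of $O(dL^2)$.

**Mirror steps.** The solution of (1) is

$$p'(x)=p(x)\exp\Big(-\frac{\widehat f_{I_1}(x)+\nu}{(k+1)h(x)}\Big),$$

where $\nu\in[-T^2,T^2]$ makes the sum equal to one. Find $\nu$ to accuracy $1/(2T)$ by $O(L)$ deterministic bisection steps, and then normalize.

The logarithm of the normalizing factor is at most $1/(2T(k+1)\varepsilon)$ in absolute value. The result is therefore the exact solution of (1) for an estimate perturbed by some $e$ with $|e(x)|\le1/(2T\lambda(x))$. This perturbation satisfies $\lambda(x)e(x)^2\le1$. Lemma 1 allows arbitrary estimates, so it too is absorbed by $C_1$.

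**Time.** A round requires the inner products of $K$ actions with $O(L)$ stored vectors, $O(L)$ vector updates, and at most $J$ mirror steps of cost $O(KL)$ each. The total is $O(KL(d+L))$ operations. Processing one stored vector at a time needs $O(K+d)$ temporary registers. This completes the proof of Theorem 1. ∎
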